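\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{Sharp Conditions for Strong Convexity in Stochastic Programs\\
with Law-Invariant Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strong convexity of risk-averse two-stage models with complete
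recourse and random right-hand side. For the expected excess we find the exact
target at which strong convexity is lost. For every law-invariant convex risk
measure on $L^p$ we give a sufficient condition, which is also necessary if
the density is locally bounded away from zero on the whole space, and we
determine the best guaranteed modulus up to constants. The upper semideviation
needs no sign or nondegeneracy condition on the recourse costs.
\end{abstract}

\section{Introduction}

A linear recourse problem has a piecewise linear value function. Any curvature
of the first-stage objective is therefore created by the distribution of the
data, and estimates for the stability of optimal solutions rest on this
curvature. A risk measure reweights the outcomes and may ignore those at which
the curvature arises.

Schultz \cite{Sch} proved strong convexity of the risk-neutral model. Claus,
Schultz and Sp\"urkel \cite{CSS} did so for the expected excess over a small
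target and, for nonnegative second-stage costs, for the upper semideviation.
They proposed to remove the sign condition and to treat deviation measures
given by convex integral functionals. Claus and Sp\"urkel then gave sufficient
conditions for the conditional value-at-risk and for distortion risk measures
\cite{CS1}, as well as formulas for moduli \cite{CS2}.

Here the emphasis is on conditions that come with a converse. We locate the
critical target of the expected excess (Theorem \ref{thm:EE}). For a general
law-invariant convex risk measure we compare the share of outcomes that it
ignores with a critical probability of the model (Theorem \ref{thm:R}). The
risk measures that work for all models turn out to be the strictly monotone
ones (Theorem \ref{thm:strict}). A single function of one variable governs the
modulus from above and below (Theorem \ref{thm:mod}). Theorem \ref{thm:D}
applies this to the two questions from \cite{CSS}.

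Section \ref{sec:pre} fixes the setting, Section \ref{sec:main} states and
proves the results, and Section \ref{sec:con} draws a consequence for
stability and lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\lambda$ for Lebesgue measure, $B_\rho(x)$ for the open Euclidean
ball, and $B_\rho=B_\rho(0)$. Segments have positive length.

\subsection{Stochastic Programs with Linear Recourse}

Let $\mu$ be a Borel probability measure on $\R^s$. For a transformed
first-stage decision $x\in\R^s$, the second-stage cost is the random variable
\[
Y_x(z)=\varphi(z-x),\qquad \varphi(t)=\min\{q^\top y \mid Wy=t,\ y\ge0\}.
\]
The functions considered in \cite{Sch,CSS} are
\[
Q_\E(x)=\int Y_x\dd\mu,\quad
Q_{EE}(x)=\int\max\{\eta,Y_x\}\dd\mu,\quad
Q_{D_+}(x)=\int\max\{Q_\E(x),Y_x\}\dd\mu .
\]
The following assumptions are in force throughout. The exponent
$p\in[1,\infty)$ is fixed, and $p=1$ suffices for these three functions.
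\begin{itemize}
\item[A1] $W$ maps the nonnegative orthant onto $\R^s$.
\item[A2] The system $W^\top\xi<q$ is solvable.
\item[A3] $\int\|z\|^p\,\mu(\mathrm{d}z)<\infty$.
\end{itemize}
By duality, $\varphi$ is the support function of the polytope
$\{\xi\mid W^\top\xi\le q\}$, which has interior points. Hence $\varphi$ is
sublinear, Lipschitz with some constant $L$, and
\begin{equation}\label{eq:width}
\varphi(u)+\varphi(-u)>0\qquad\text{for all }u\neq0 .
\end{equation}
Our theorems use only these properties. They therefore hold as well for conic
recourse whose value function is the support function of a compact convex set
with interior points.

The gradient $d(t)=\nabla\varphi(t)$ exists almost everywhere, is constant on
open rays from the origin, and is the optimal dual solution. For linear
recourse its values are the vertices $d_i$ of the dual polytope, taken on the
interiors of the cones $K_i=\{t\mid\varphi(t)=d_i^\top t\}$.

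\subsection{Risk Measures}

By a \emph{risk measure} we mean a functional $\cR:L^p(0,1)\to\R$ that is
convex, nondecreasing, law invariant, and satisfies $\cR(Y+c)=\cR(Y)+c$ for
constants $c$. It is continuous and subdifferentiable everywhere
\cite[Proposition 3.1]{RuS}. It is \emph{strictly monotone} if $X\le Y$ and
$X\neq Y$ imply $\cR(X)<\cR(Y)$. Put
\[
v_x(a)=\min\{\eta\mid\mu(Y_x\le\eta)\ge a\}\quad(0<a<1),\qquad
Q_\cR(x)=\cR(v_x).
\]
Then $|v_x-v_y|\le L\|x-y\|$. Also $Q_\cR(x)=\cR(\varphi(Z-x))$ for any
$Z:(0,1)\to\R^s$ with law $\mu$, so $Q_\cR$ is convex.

With $\one_a$ the indicator of $(0,a)$, define
\[
b(x)=\max\{a\in[0,1]\mid\cR(v_x-\one_a)=\cR(v_x)\},\qquad
\chi(a)=-\lim_{M\to\infty}\frac{\cR(-M\one_a)}{M}.
\]
The number $b(x)<1$ is the share of best outcomes whose improvement $\cR$ does
not register. The limit exists by convexity. Letting $M\to\infty$ in
$\cR((1-\frac1M)Y-\one_a)\le(1-\frac1M)\cR(Y)+\frac1M\cR(-M\one_a)$ gives
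\begin{equation}\label{eq:chi}
\cR(Y)-\cR(Y-\one_a)\ge\chi(a)\ge0\qquad\text{for all }Y\in L^p(0,1).
\end{equation}
A risk measure is \emph{spectral} if $\cR(v)=\int_0^1\sigma v$ for all
nondecreasing $v$, with a fixed nondecreasing probability density $\sigma$. In
that case $b\equiv\max\{a\mid\int_0^a\sigma=0\}$. The conditional
value-at-risk $\mathrm{CVaR}_\alpha$ has $\sigma=(1-\one_\alpha)/(1-\alpha)$
and $b\equiv\alpha$. The next lemma is the standard argument behind Kusuoka's
representation \cite{Ku}.

\begin{lem}\label{lem:spec}
For every nondecreasing $v\in L^p(0,1)$ there is a nondecreasing,
left-continuous $\sigma\ge0$ in the dual space such that
\begin{equation}\label{eq:spec}
\cR(w)\ge\cR(v)+\int_0^1\sigma\,(w-v)\qquad\text{for all }w\in L^p(0,1).
\end{equation}
Moreover, $a\,\sigma(a)\ge\cR(v)-\cR(v-\one_a)$ for $0<a<1$.
\end{lem}

\begin{proof}
Let $\zeta$ be a subgradient at $v$. It is nonnegative by monotonicity. Let
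$\sigma$ be its left-continuous quantile function. There is a uniformly
distributed $U$ with $\zeta=\sigma(U)$, and the Hardy--Littlewood inequality
gives $\int\zeta v\le\int\sigma v$; for both facts see \cite[Appendix A.3]{FS}.
Thus $\cR(w)=\cR(w(U))\ge\cR(v)+\int\sigma w-\int\zeta v$, and \eqref{eq:spec}
follows. For the last claim take $w=v-\one_a$.
\end{proof}

\subsection{Strong Convexity}

A function $F$ is strongly convex with modulus $\kappa>0$ on a convex set $V$
if $F-\frac\kappa2\|\cdot\|^2$ is convex on $V$. It is \emph{strongly convex
near $x$} if this holds on some ball around $x$ for some $\kappa>0$. As our
functions need not be differentiable, we work with
\[
D^2F(x;u)=\liminf_{h\downarrow0}\frac{F(x+hu)+F(x-hu)-2F(x)}{h^2}
\]
and the classical criterion of Schwarz.

\begin{lem}\label{lem:schwarz}
Let $F:\R^s\to\R$ be continuous and $V$ convex. If $D^2F(x;u)\ge\kappa>0$ for
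all $x\in V$ and all unit vectors $u$, then $F$ is strongly convex on $V$ with
modulus $\kappa$. If $V$ is compact and $F$ is strongly convex near each point
of $V$, then $F$ is strongly convex on $V$.
\end{lem}

\begin{proof}
For $\kappa'<\kappa$ restrict $F-\frac{\kappa'}2\|\cdot\|^2$ to a segment in
$V$ and subtract its affine interpolant at the endpoints. The difference has
positive lower second derivative, so it has no inner maximum and is
nonpositive. Let $\kappa'\uparrow\kappa$. The second claim follows from the
first by a finite covering.
\end{proof}

\section{Sharp Conditions for Strong Convexity of Recourse Functions}
\label{sec:main}

Our point of departure is the risk-neutral result \cite[Theorem 2.2]{Sch}.

\begin{thm}[Schultz]
$Q_\E$ is strongly convex on the nonempty open convex set $V$ if
\begin{itemize}
\item[A4] $\mu$ has a density that is at least $r$ almost everywhere on
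$V+B_\rho$, where $r,\rho>0$.
\end{itemize}
\end{thm}

In \cite{CSS} it is assumed in addition that $0$ is not a vertex of the dual
polytope (A5). Then $Q_{EE}$ is strongly convex on $V$ for all $\eta$ below
some positive constant, and $Q_{D_+}$ is strongly convex on $V$ if $q\ge0$
(A6). The explicit condition in \cite[Theorem 2]{CS1} allows a target $\eta>0$
if each cone $K_i$ on which $\varphi$ takes positive values has an extreme ray
on which $\varphi$ reaches $\eta$ inside $B_\rho$. The basic criterion of
\cite{CS1} for CVaR asks for $q>0$ and for a value-at-risk that stays below
such a target on $V$. Without $q>0$, a restricted form of the underlying
convexity estimate is obtained there.

We work under a weaker assumption, which allows $\mu$ to have a singular part:
\begin{itemize}
\item[A4$'$] $C\subset\R^s$ is nonempty, open and convex, and on every compact
subset of $C$ we have $\mu\ge r\lambda$ for some $r>0$ depending on the subset.
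\end{itemize}
A4 implies A4$'$ with $C=V+B_\rho$. In that case $C$ has finite volume, so
$\cl V$ is compact, and $B_\rho(x)\subset C$ for all $x\in\cl V$.

For $x\in C$, collect the dual solutions that occur at costs above $\eta$:
\[
\cD(x,\eta)=\{d(t)\mid t\in C-x,\ \varphi(t)>\eta,\ d(t)\text{ exists}\}.
\]
These sets decrease in $\eta$. They define two levels, possibly infinite,
\[
\eta^*(x)=\sup\{\eta\mid\spn\cD(x,\eta)=\R^s\},\qquad
\tau(x)=\sup\{\eta\mid\aff\cD(x,\eta)=\R^s\}.
\]
The first governs the expected excess and the second governs risk measures.

\begin{lem}\label{lem:geo}
Let $u$ be a unit vector, $c\in\R$ and $x\in C$.
\begin{itemize}
\item[(i)] Let $f:\R^s\to\R$ be convex with $\nabla f^\top u=c$ almost
everywhere on an open set $O$. Then $f(t+hu)=f(t)+hc$ whenever
$[t,t+hu]\subset O$. In particular, $\nabla f^\top u=c$ wherever $\nabla f$
exists in $O$.
\item[(ii)] Let $f=\varphi$, or $f=\max\{\eta,\varphi\}$ with $\eta\le0$. Then
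$\nabla f^\top u$ is not almost everywhere constant on any neighbourhood of
$0$. Consequently $\eta^*(x)\ge\tau(x)\ge0$.
\item[(iii)] Let $0\le\eta'<\eta$ and $\xi^\top u=c$ for all
$\xi\in\cD(x,\eta')$. Then, for all sufficiently small $|h|$,
\[
\max\{\eta,Y_{x+hu}+hc\}=\max\{\eta,Y_x\}\qquad\text{on }\cl C .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) By Fubini's theorem the identity holds on almost every line parallel to
$u$, and by continuity on all of them.

(ii) We have $f(0)=0$ and, by \eqref{eq:width}, $f(hu)+f(-hu)>0$ for $h>0$.
Now use (i). For $\eta<0$ the set $\{t\in C-x\mid\varphi(t)>\eta\}$ is a
neighbourhood of $0$, so $\cD(x,\eta)$ lies in no hyperplane.

(iii) Choose $\varepsilon>0$ and $\eta_1$ with
$(1+\varepsilon)\eta'<\eta_1<\eta$. By homogeneity, $d^\top u=c$ almost
everywhere on
$O=\{t\in(1+\varepsilon)(C-x)\mid\varphi(t)>(1+\varepsilon)\eta'\}$.
Let $|h|$ be so small that
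\[
-hu\in\varepsilon(C-x),\qquad L|h|<\eta_1-(1+\varepsilon)\eta',\qquad
(L+|c|)|h|<\eta-\eta_1 .
\]
Let $z\in\cl C$. If $Y_x(z)\ge\eta_1$, then $[z-x,z-x-hu]\subset O$, because
$C-x$ is an open convex neighbourhood of $0$. So (i) gives
$Y_{x+hu}(z)+hc=Y_x(z)$. If $Y_x(z)<\eta_1$, both maxima equal $\eta$.
\end{proof}

For a bounded Borel set $E$ put
$\Var(g;E)=\min_{c\in\R}\int_E(g-c)^2\dd\lambda$. This quantity increases with
$E$ and is continuous in $g\in L^2(E)$. We also need the following fact, for a
bounded measurable vector field $g$, a Borel set $E$ and a bounded open set
$\Omega$:
\begin{equation}\label{eq:cont}
(y,u)\mapsto\Var\big(g^\top u;\,E\cap(\Omega-y)\big)\quad\text{is continuous.}
\end{equation}
Indeed, $c$ can locally be confined to a bounded interval, and the indicator
of $\Omega-y$ depends continuously on $y$ in $L^1$.

Call $(\Omega,r)$ \emph{admissible} if $\Omega$ is nonempty, bounded, open and
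convex, $r>0$, and $\mu\ge r\lambda$ on $\Omega$. The next lemma is a
finite-difference form of a variance inequality from optimal transport, due to
Delalande and M\'erigot \cite[Section 2]{DM}; see also
\cite[Theorem 2.1]{LM}. We prove the form we need from the Pr\'ekopa--Leindler
inequality \cite{Ga}: nonnegative integrable functions on $\R^s$ with
$F_0(\frac{z+z'}2)^2\ge F_+(z)F_-(z')$ for all $z,z'$ satisfy
$(\int F_0)^2\ge\int F_+\int F_-$.

\begin{lem}\label{lem:var}
Let $(\Omega,r)$ be admissible, $x\in\R^s$, $\|u\|=1$ and $h>0$. Let
$\eta_\pm$ be real with $|\eta_+-\eta_-|\le2Lh$, or let $\eta_\pm=-\infty$. Put
$f_\pm=\max\{\eta_\pm,Y_{x\pm hu}\}$ and
$f_0=\max\{\frac12(\eta_++\eta_-),Y_x\}$. Then
\[
\frac1{h^2}\int(f_++f_--2f_0)\dd\mu\ \ge\
\frac{r}{L(\diam\Omega+2h)}\,\Var\Big(\frac{f_+-f_-}{2h};\Omega\Big).
\]
\end{lem}

\begin{proof}
Since $\max\{\eta,\varphi(z-y)\}$ is convex in $(\eta,y,z)$,
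\begin{equation}\label{eq:mid}
2f_0\big(\tfrac{z+z'}2\big)\le f_+(z)+f_-(z').
\end{equation}
In particular $\Delta=f_++f_--2f_0\ge0$ on $\R^s$. Also $|f_\pm-f_0|\le Lh$.
Let $T=\sup_\Omega f_0+2Lh$. For $|c|\le Lh$ the functions
\[
A_0=T-f_0,\qquad A_\pm=T\pm c-f_\pm
\]
are nonnegative on $\Omega$. We have $A_+\ge A_-$ for $c=Lh$ and $A_+\le A_-$
for $c=-Lh$. Hence we can fix $c$ with $\int_\Omega A_+^2=\int_\Omega A_-^2$.
By \eqref{eq:mid},
\[
A_0\big(\tfrac{z+z'}2\big)\ge\tfrac12\big(A_+(z)+A_-(z')\big)
\ge\sqrt{A_+(z)A_-(z')}\qquad(z,z'\in\Omega).
\]
Apply the Pr\'ekopa--Leindler inequality to the squares, extended by zero
outside $\Omega$. As $A_++A_-=2A_0-\Delta$, this gives
\[
\int_\Omega A_0^2\ \ge\ \int_\Omega\frac{A_+^2+A_-^2}2
=\int_\Omega\Big(A_0-\frac\Delta2\Big)^2+\frac14\int_\Omega(A_+-A_-)^2 .
\]
Therefore $\int_\Omega A_0\Delta\ge\frac14\Var(f_+-f_-;\Omega)$. Finally,
$A_0\le L(\diam\Omega+2h)$ on $\Omega$, and
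$\int\Delta\dd\mu\ge r\int_\Omega\Delta\dd\lambda$.
\end{proof}

\subsection{Strong convexity of $Q_{EE}$}

Let $\gamma$ be the value of $\eta^*(0)$ for $C=B_1$. For linear recourse,
\[
\gamma=\max_J\ \min_{i\in J}\ \max\{d_i^\top t\mid t\in K_i,\ \|t\|\le1\},
\]
where $J$ runs through the index sets for which $(d_i)_{i\in J}$ is a basis of
$\R^s$.

\begin{thm}[Critical target for $Q_{EE}$]\label{thm:EE}
Assume A4$'$ and let $x\in C$.
\begin{itemize}
\item[(i)] If $\eta<\eta^*(x)$, then $Q_{EE}$ is strongly convex near $x$.
\item[(ii)] If $\eta>\eta^*(x)$ and $\mu(\cl C)=1$, then $Q_{EE}$ is constant
on a segment through $x$.
\item[(iii)] We have $\gamma>0$, and under A4 the function $Q_{EE}$ is strongly
convex on $V$ for all $\eta<\gamma\rho$. For every $\varphi$, $\rho$ and
$\eta>\gamma\rho$ this fails for some $\mu$ and $V$ satisfying A3 and A4.
\end{itemize}
\end{thm}

Assumption A5 is not needed. For $\varphi=\|\cdot\|_1$ we get the range
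$\eta<\sqrt s\,\rho$, whereas the condition on extreme rays recalled above
gives $\eta<\rho$.

\begin{proof}
(i) Choose $t_1,\dots,t_s\in C-x$ with $\varphi(t_k)>\eta$ and linearly
independent $d(t_k)$. By A4$'$ there is an admissible $(\Omega,r)$ such that
$\Omega-x$ contains $0,t_1,\dots,t_s$. Let $f=\max\{\eta,\varphi\}$. Lemma
\ref{lem:var} with $\eta_\pm=\eta$ and dominated convergence give
\[
D^2Q_{EE}(y;u)\ge\frac r{L\diam\Omega}\Var(\nabla f^\top u;\Omega-y)
\qquad(y\in\R^s,\ \|u\|=1).
\]
Suppose that the variance vanishes at $y=x$, so that $\nabla f^\top u=c$ almost
everywhere on $\Omega-x$. Lemma \ref{lem:geo}(ii) forces $\eta>0$. Then $f$ is
constant near $0$, so $c=0$. By Lemma \ref{lem:geo}(i), $d(t_k)^\top u=0$ for
all $k$, which is impossible. By \eqref{eq:cont}, the variance is thus bounded
away from zero for $y$ near $x$, uniformly in $u$. Lemma \ref{lem:schwarz}
applies.

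(ii) Take $\eta^*(x)<\eta'<\eta$ and a unit vector $u$ orthogonal to
$\cD(x,\eta')$. Integrate the identity of Lemma \ref{lem:geo}(iii) with $c=0$.

(iii) Let $C=B_1$ and $f=\max\{0,\varphi\}$. Wherever $\nabla f$ exists in
$B_1$, it is zero or belongs to $\cD(0,0)$. By Lemma \ref{lem:geo}(ii),
$\cD(0,0)$ spans $\R^s$. Finitely many points with $\varphi>0$ suffice for
this, so $\gamma>0$. By homogeneity, $\eta^*(x)\ge\gamma\rho$ if
$B_\rho(x)\subset C$, with equality if $C=B_\rho(x)$. Under A4, part (i) thus
applies at each point of $\cl V$, and Lemma \ref{lem:schwarz} gives strong
convexity on $V$. If $\eta>\gamma(\rho+\varepsilon)$ with $\varepsilon>0$,
take $V=B_\varepsilon$ and the uniform distribution on
$C=B_{\rho+\varepsilon}$, and use (ii) at $x=0$.
\end{proof}

\subsection{Strong convexity of $Q_\cR$}

We follow the route of \cite{CS1} from the expected excess with a variable
target to CVaR and its mixtures. Lemma \ref{lem:spec} then extends the estimate
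to all risk measures. Define
\[
G(x,\eta)=\mu\big(x+\inte\{\varphi\le\eta\}\big),\qquad
a^*(x)=G(x,\tau(x))\quad(x\in C).
\]
By Fatou's lemma, $G(\cdot,\eta)$ is lower semicontinuous. We call $a^*(x)$
the \emph{critical probability}. It does not depend on $\cR$. The boundary of a
convex set is Lebesgue null, so $a^*(x)=\mu(Y_x\le\tau(x))$ if $\mu$ has a
density.

\begin{lem}\label{lem:curv}
Let $(\Omega,r)$ be admissible, $x\in\R^s$, $\eta\in\R$ and $0<a<G(x,\eta)$.
For every risk measure $\cR$ and every unit vector $u$,
\[
D^2Q_\cR(x;u)\ \ge\ \frac{\cR(v_x)-\cR(v_x-\one_a)}{a}\cdot
\frac{r\,\Var\big(d^\top u;\{\varphi\ge\eta\}\cap(\Omega-x)\big)}{L\diam\Omega}.
\]
\end{lem}

\begin{proof}
Denote the second factor by $\Gamma$, and put $S_\beta(y)=\int_\beta^1v_y$ for
$0\le\beta<1$. For $\beta>0$ and $\theta\in\R$,
\[
\int\max\{\theta,Y_y\}\dd\mu=\int_0^1\max\{\theta,v_y\}
\ \ge\ \beta\theta+S_\beta(y),
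\]
with equality at $\theta=v_y(\beta)$. This is the formula of Rockafellar and
Uryasev \cite{RU}. Take $\eta_\pm=v_{x\pm hu}(\beta)$ in Lemma \ref{lem:var},
with $\eta_\pm=-\infty$ if $\beta=0$. The terms $\beta\theta$ cancel, and
\begin{equation}\label{eq:S}
S_\beta(x+hu)+S_\beta(x-hu)-2S_\beta(x)\ge\int(f_++f_--2f_0)\dd\mu\ge0 .
\end{equation}

Now let $\beta<a$. For small $h$ we have $G(x\pm hu,\eta)>a$, and hence
$\eta_\pm\le\eta$. If $z-x\in\inte\{\varphi\ge\eta\}$, it follows that
$f_\pm(z)=Y_{x\pm hu}(z)$ for small $h$. The boundary of $\{\varphi\ge\eta\}$
is Lebesgue null, since its complement is convex. So the quotients
$(f_+-f_-)/2h$, which are bounded by $L$, tend to $-d(z-x)^\top u$ almost
everywhere on $\{Y_x\ge\eta\}$. Restricting the variance in Lemma
\ref{lem:var} to this set gives $D^2S_\beta(x;u)\ge\Gamma$.

Let $\sigma$ belong to $v_x$ as in Lemma \ref{lem:spec}, and let $\pi$ be the
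measure on $[0,1)$ with $\pi([0,\beta))=\sigma(\beta)$ for $0<\beta<1$. By
Fubini's theorem, \eqref{eq:spec} becomes
\[
Q_\cR(y)-Q_\cR(x)\ge\int\big(S_\beta(y)-S_\beta(x)\big)\,\pi(\mathrm{d}\beta).
\]
Add the inequalities for $y=x\pm hu$. The resulting integrand is nonnegative by
\eqref{eq:S}, so Fatou's lemma gives $D^2Q_\cR(x;u)\ge\sigma(a)\Gamma$. The
last claim of Lemma \ref{lem:spec} finishes the proof.
\end{proof}

\begin{lem}\label{lem:level}
Assume A4$'$ and let $x\in C$. Then $a^*(x)>0$. For every $a<a^*(x)$ there are
$\eta\in\R$ and an admissible $(\Omega,r)$ with $\Omega\subset C$ such that
$G(x,\eta)>a$ and
$\Var(d^\top u;\{\varphi\ge\eta\}\cap(\Omega-x))>0$ for all unit vectors $u$.
\end{lem}

\begin{proof}
Write $\tau=\tau(x)$. Since $\tau\ge0\ge\inf\varphi$, there are two cases.

Case 1: $\tau>\inf\varphi$. By convexity,
$\inte\{\varphi\le\tau\}=\{\varphi<\tau\}$. This set contains $0$ if $\tau>0$
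and is a nonempty open cone if $\tau=0$. It therefore meets $C-x$, and
$a^*(x)>0$. Choose $\eta<\tau$ with $\mu(Y_x<\eta)>a$, and put $\eta'=\eta$.

Case 2: $\tau=\inf\varphi=0$. If the convex cone $\{\varphi\le0\}$ had no
interior, it would be Lebesgue null. Lemma \ref{lem:geo}(ii) would then give
$\aff\cD(x,0)=\R^s$. As finitely many points suffice for this, we would have
$\tau>0$. So the interior is a nonempty open cone, and again $a^*(x)>0$. Put
$\eta=0$ and $\eta'=-1$.

In both cases $G(x,\eta)>a$, $\eta'<\tau$ and
$\{\varphi>\eta'\}\subset\{\varphi\ge\eta\}$. Choose $t_0,\dots,t_s\in C-x$
with $\varphi(t_k)>\eta'$ and affinely independent $d(t_k)$. Choose an
admissible $(\Omega,r)$ with $x+t_k\in\Omega\subset C$ for all $k$. If the
variance vanished for some $u$, then Lemma \ref{lem:geo}(i), applied on
$\{\varphi>\eta'\}\cap(\Omega-x)$, would put all $d(t_k)$ into one hyperplane.
\end{proof}

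Let $\cD^+=\{d(t)\mid\varphi(t)>0,\ d(t)\text{ exists}\}$. For linear recourse
these are the vertices $d_i$ for which $\varphi$ takes a positive value on
$K_i$.

\begin{thm}[Strong convexity for $Q_\cR$]\label{thm:R}
Assume A4$'$, let $\cR$ be a risk measure and let $x\in C$.
\begin{itemize}
\item[(i)] If $b(x)<a^*(x)$, then $Q_\cR$ is strongly convex near $x$.
\item[(ii)] Let $\mu$ have a density with $\mu(C)=1$, and let $\cR$ be
spectral. If $b(x)>a^*(x)$, then $Q_\cR$ is affine on a segment through $x$.
\item[(iii)] Let $\mu$ have a density and let $C=\R^s$. Then
\[
a^*(x)=\begin{cases}1&\text{if }\aff\cD^+=\R^s,\\
\mu(Y_x\le0)&\text{otherwise.}\end{cases}
\]
For every risk measure, $Q_\cR$ is strongly convex near $x$ if and only if
$b(x)<a^*(x)$. If this inequality fails, $Q_\cR$ is affine on a segment with
endpoint $x$.
\end{itemize}
\end{thm}

Informally, there is a direction in which a small move of $x$ changes all costs
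above $\tau(x)$ by the same amount. A risk measure that looks only at these
costs responds affinely. The theorem says that any weight on the remaining
outcomes produces curvature in all directions.

\begin{proof}
(i) Fix $a$ with $b(x)<a<a^*(x)$, and take $\eta,\Omega,r$ from Lemma
\ref{lem:level}. For $y$ near $x$ we still have $G(y,\eta)>a$, so Lemma
\ref{lem:curv} applies at $y$. Both factors in its estimate are positive at
$y=x$. The first is continuous in $y$, and the second is continuous in $(y,u)$
by \eqref{eq:cont}. Lemma \ref{lem:schwarz} gives the claim.

(ii) Write $b=b(x)$. Since $\mu(Y_x\le\tau(x))<b<1$, there are
$\tau(x)<\eta'<\eta$ with $\mu(Y_x\le\eta)<b$. The set $\cD(x,\eta')$ lies in a
hyperplane $\{\xi\mid\xi^\top u=c\}$ with $\|u\|=1$. Passing to quantiles in
Lemma \ref{lem:geo}(iii) gives
$\max\{\eta,v_{x+hu}+hc\}=\max\{\eta,v_x\}$ for small $|h|$. On $(b,1)$ we have
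$v_x>\eta$, and so $v_{x+hu}+hc=v_x$. The density $\sigma$ of $\cR$ vanishes on
$(0,b)$. Hence $Q_\cR(x+hu)=Q_\cR(x)-hc$.

(iii) By homogeneity, $\cD(x,\eta)=\cD^+$ for all $\eta\ge0$. Thus
$\tau(x)=\infty$ if $\aff\cD^+=\R^s$, and $\tau(x)=0$ otherwise. This proves
the formula.

Suppose that $b(x)\ge a^*(x)$. Then $a^*(x)<1$, so $\cD^+$ lies in a hyperplane
$\{\xi\mid\xi^\top u=c\}$ with $\|u\|=1$. By \eqref{eq:width}, after changing
the signs of $u$ and $c$ if necessary, $\varphi(u)>0$. Lemma \ref{lem:geo}(i)
on $\{\varphi>0\}$, applied to $[u,2u]$, gives $c=\varphi(u)$. Put
$\omega=\varphi(u)+\varphi(-u)$. By sublinearity,
\[
\varphi(t)-h\omega\le\varphi(t+hu)-hc\le\varphi(t)\qquad(t\in\R^s,\ h\ge0).
\]
If $\varphi(t)>0$, the middle term is convex in $h$ and constant near $h=0$, so
the right inequality is an equality. Consequently
\[
Y_x-\one_{\{Y_x\le0\}}\le Y_{x-hu}-hc\le Y_x\qquad(0\le h\le1/\omega).
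\]
The quantile function of the left side is $v_x-\one_{a^*(x)}$ almost
everywhere. Its risk is $\cR(v_x)$, because $a^*(x)\le b(x)$. Monotonicity now
gives $Q_\cR(x-hu)=Q_\cR(x)+hc$ for $0\le h\le1/\omega$. Together with (i),
this proves (iii).
\end{proof}

\begin{rem}
In the setting of (iii) we have $\mu(Y_x\le0)<1$. Considering
$\mathrm{CVaR}_\alpha$ with $\alpha$ close to one, we see that
$\aff\cD^+=\R^s$ is necessary and sufficient for \emph{all} $Q_\cR$ to be
strongly convex on all bounded convex sets. For example,
$\varphi(t)=\sum_k\max\{0,t_k\}$ satisfies this condition when $s\ge2$,
although A5 and $q>0$ both fail. For $\varphi(t)=\max\{0,t_1,\dots,t_s\}$ the
condition fails, and the $\mathrm{CVaR}_\alpha$ model is strongly convex near
$x$ exactly when $\mu(\{z\mid z\le x\})>\alpha$.
\end{rem}

\begin{thm}[Risk measures that suit all models]\label{thm:strict}
For a risk measure $\cR$ the following are equivalent.
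\begin{itemize}
\item[(a)] $\cR$ is strictly monotone.
\item[(b)] In every model satisfying A1--A3 and A4$'$, the function $Q_\cR$ is
strongly convex on each compact convex subset of $C$.
\end{itemize}
In particular, (a) and A4 imply strong convexity on $V$.
\end{thm}

\begin{proof}
Under (a) we have $b\equiv0$. So (b) follows from Lemma \ref{lem:level},
Theorem \ref{thm:R}(i) and Lemma \ref{lem:schwarz}.

Suppose that (a) fails. Passing to quantile functions, we find nondecreasing
$v\le\tilde v$, different in $L^p$, with $\cR(v)=\cR(\tilde v)$. Let $\sigma$
belong to $v$ as in Lemma \ref{lem:spec}. Then $\int\sigma(\tilde v-v)\le0$, so
$\sigma=0$ on $(0,\beta)$ for some $\beta\in(0,1)$. Adding a constant to $v$
preserves \eqref{eq:spec}, so we may assume $v(\beta/2)=0$. Let $\mu$ be the
law of
\[
Z(a)=\begin{cases}2v(a)-1,&0<a\le\beta/2,\\
a-1,&\beta/2<a\le\beta,\\ v(a),&\beta<a<1.\end{cases}
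\]
It satisfies A3, and A4$'$ with $C=(\beta/2-1,\beta-1)$. Take $W=(1,-1)$ and
$q=(1,-\frac12)^\top$. Then A1 and A2 hold and $\varphi(t)=\max\{t,t/2\}$. For
$x\le0$ the function
\[
w_x=\varphi(Z-x)+x=\max\{Z,(Z+x)/2\}
\]
satisfies $w_x\le v$, with equality on $(\beta,1)$. Monotonicity and
\eqref{eq:spec} give $\cR(w_x)=\cR(v)$. Thus $Q_\cR(x)=\cR(v)-x$ on $C$, and
(b) fails.
\end{proof}

We turn to the size of the modulus. Fix $\varphi$ and $\cR$. Let
$\kappa^*(r,\rho)$ be the infimum of the largest modulus of $Q_\cR$ on $V$,
taken over all $\mu$ and $V$ that satisfy A3 and A4 with the constants
$r,\rho$. The modulus counts as zero if strong convexity fails.

\begin{thm}[Best guaranteed modulus]\label{thm:mod}
There are $c_1,c_2>0$ depending only on $\varphi$ such that, for every risk
measure $\cR$,
\[
\frac{c_1}\rho\,\chi\big(c_2\,r\rho^s\big)\ \le\ \kappa^*(r,\rho)\ \le\
\frac{16L}\rho\,\chi\big(\lambda(B_2)\,r\rho^s\big).
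\]
The lower bound holds whenever A4 can be satisfied with $r,\rho$. The upper
bound holds whenever $\lambda(B_2)\,r\rho^s<1$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:level} to the uniform distribution on $C=B_1$ at $x=0$.
This gives a level $\eta_1$, depending only on $\varphi$, with
\[
m_1=\lambda\big(B_1\cap\inte\{\varphi\le\eta_1\}\big)>0,\qquad
m_2=\min_{\|u\|=1}\Var\big(d^\top u;B_1\cap\{\varphi\ge\eta_1\}\big)>0 .
\]
Assume A4 and let $x\in V$. Use Lemma \ref{lem:curv} with $\Omega=B_\rho(x)$,
$\eta=\rho\eta_1$ and $a=m_1r\rho^s/2$. By homogeneity, $G(x,\eta)\ge2a$ and
the variance is at least $m_2\rho^s$. With \eqref{eq:chi} we get
\[
D^2Q_\cR(x;u)\ge\frac{\chi(a)}a\cdot\frac{r\,m_2\rho^s}{2L\rho}
=\frac{m_2}{Lm_1}\cdot\frac{\chi(a)}\rho .
\]
The lower bound follows from Lemma \ref{lem:schwarz}.

For the upper bound let $m=r\lambda(B_{2\rho})<1$ and $V=B_\rho$. Choose $t$
with $\varphi(t)=1$ at which $d(t)$ exists. For large $M$, let $Z$ map $(0,m)$
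to the uniform distribution on $B_{2\rho}$ and $(m,1)$ to the uniform
distribution on $B_{1/M}(Mt)$. Its law satisfies A3 and A4. Put
$l(x)=M-d(t)^\top x$. For $\|x\|\le\rho$ we have
\[
|\varphi(Z-x)-l(x)+M|\le4L\rho\ \text{ on }(0,m),\qquad
|\varphi(Z-x)-l(x)|\le\varepsilon_M\ \text{ on }(m,1).
\]
Here $\varepsilon_M\to0$ as $M\to\infty$, by homogeneity and differentiability
at $t$. With $k(M)=\cR(-M\one_m)$ it follows that
\[
k(M+4L\rho)-\varepsilon_M\le Q_\cR(x)-l(x)\le k(M-4L\rho)+\varepsilon_M .
\]
The function $k$ is convex with asymptotic slope $-\chi(m)$. So the length of
this interval tends to $8L\rho\,\chi(m)$. Every modulus $\kappa$ on $V$ thus
satisfies, for a unit vector $u$,
\[
\kappa\rho^2\le Q_\cR(\rho u)+Q_\cR(-\rho u)-2Q_\cR(0)
\le16L\rho\,\chi(m)+o(1).
\]
Let $M\to\infty$.
\end{proof}

\subsection{Strong convexity of $Q_{D_+}$ and related deviation measures}

Let $\ell:\R\to\R$ be convex with slopes in $[0,1]$, and put
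\[
\cR_\ell(Y)=\E Y+\E\,\ell(Y-\E Y).
\]
The choice $\ell(t)=\max\{0,t\}$ gives $Q_{\cR_\ell}=Q_{D_+}$. Neither A5 nor
A6 is assumed below.

\begin{thm}[Strong convexity for deviation measures]\label{thm:D}
Under A4$'$, every $Q_{\cR_\ell}$ is strongly convex on each compact convex
subset of $C$. Under A4 it is strongly convex on $V$ with modulus
$c\,r^2\rho^{2s-1}$, where $c>0$ depends only on $\varphi$. For $Q_{D_+}$ this
order is optimal for every $\varphi$:
\[
c\,r^2\rho^{2s-1}\le\kappa^*(r,\rho)\le16L\,\lambda(B_2)^2\,r^2\rho^{2s-1}
\qquad\text{if }\lambda(B_2)\,r\rho^s<1 .
\]
\end{thm}

\begin{proof}
The functional $\cR_\ell$ is convex and law invariant, and it commutes with
adding constants. Let $X\le Y$ and $\delta=\E(Y-X)$. The difference
$\ell(Y-\E Y)-\ell(X-\E X)$ is at least $-\delta$ everywhere. It is nonnegative
on $\{Y-X\ge\delta\}$, a set of positive measure. Hence
\[
\cR_\ell(Y)-\cR_\ell(X)\ge\delta\,\lambda(\{Y-X\ge\delta\}),
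\]
and $\cR_\ell$ is a strictly monotone risk measure. Taking $X=-M\one_a$ and
$Y=0$ gives $\chi(a)\ge a^2$. For $\ell(t)=\max\{0,t\}$ we have
$\cR_\ell(-M\one_a)=-Ma^2$, so $\chi(a)=a^2$. Now apply Theorems
\ref{thm:strict} and \ref{thm:mod}.
\end{proof}

For comparison, the expectation has $\chi(a)=a$ and hence the order
$r\rho^{s-1}$. The mean-semideviation $\E Y+\vartheta\|\max\{0,Y-\E Y\}\|_p$ is
a risk measure for $0\le\vartheta\le1$ \cite[Section 6.3]{SDR}, with
$\chi(a)=a-\vartheta a(1-a)^{1/p}$. By Theorem \ref{thm:mod}, its best
guaranteed modulus has order $r\rho^{s-1}$ for $\vartheta<1$ and
$r^2\rho^{2s-1}$ for $\vartheta=1$.

\section{Conclusion}\label{sec:con}

By the quadratic growth argument of R\"omisch and Schultz \cite{RS}, which is
also used in \cite{CSS}, Theorem \ref{thm:R} yields stability of optimal
solutions. Let $g:\R^s\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and
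convex. It represents the first-stage costs and constraints. Write $Q_\cR^\nu$
for the recourse function under a probability measure $\nu$, and $W_p$ for the
Wasserstein distance of order $p$.

\begin{prop}[Quantitative stability]
Assume A4$'$ and let $\cR$ be a positively homogeneous risk measure. Let
$\bar x\in C$ minimize $g+Q_\cR^\mu$, with $b(\bar x)<a^*(\bar x)$. Then there
are $K,\delta>0$ such that for $W_p(\mu,\nu)<\delta$ the function
$g+Q_\cR^\nu$ has minimizers, and all of them satisfy
$\|x-\bar x\|\le K\,W_p(\mu,\nu)^{1/2}$.
\end{prop}

\begin{proof}
Being sublinear and continuous, $\cR$ is Lipschitz on $L^p$ with some constant
$\Lambda$. Hence $|Q_\cR^\mu-Q_\cR^\nu|\le\varepsilon:=\Lambda LW_p(\mu,\nu)$.
By Theorem \ref{thm:R}, $Q_\cR^\mu$ has a modulus $\kappa>0$ on a closed ball
of some radius $R$ around $\bar x$. On this ball,
\[
(g+Q_\cR^\nu)(x)-(g+Q_\cR^\nu)(\bar x)\ge
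\tfrac\kappa2\|x-\bar x\|^2-2\varepsilon .
\]
If $4\varepsilon<\kappa R^2$, the left side is positive for
$2\sqrt{\varepsilon/\kappa}<\|x-\bar x\|\le R$, and by convexity also outside
the ball. The claim follows from lower semicontinuity.
\end{proof}

\subsection{Future research}

For $C\neq\R^s$ we have not decided the boundary cases $\eta=\eta^*(x)$ and
$b(x)=a^*(x)$, and the converse in Theorem \ref{thm:R}(ii) is proved only for
spectral risk measures. The constants in Theorem \ref{thm:mod} depend on
$\varphi$, and hence on the dimension, and have not been optimized. Models with
random $q$ or $W$ are a natural next step.

\end{document}
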